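# Sensitivity analysis for quasiequilibrium problems in convex metric spaces: the critical Hölder exponents 1/2 and 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract** Equilibrium and quasiequilibrium problems with closed convex constraints are studied in bounded complete metric spaces with a Busemann-convex system of segments. For any scalar, vector or multivalued problem that is solvable on all such constraint sets, three properties are proved equivalent: uniqueness for all state-dependent constraints with a sufficiently small Hausdorff–Lipschitz constant; Hölder dependence of a unique solution on the constraint set with an exponent greater than 1/2; and the space being an R-tree, with the solution being the point nearest to a fixed root. It is then shown that solvability need not be assumed. Let an upper hemicontinuous bifunction vanish on the diagonal, be quasiconvex and uniformly δ-Hölder in its second argument, and satisfy the Anh–Khanh monotonicity condition of order β. If δ/β > 1/3, then a unique solution exists on every nonempty closed convex set, with no compactness or linear structure required. Both exponents are sharp.

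**Keywords** Quasiequilibrium problems · Hölder continuity · Solution uniqueness · Existence without compactness · Geodesic bicombings · R-trees

## 1 Introduction

The equilibrium problem of Blum and Oettli (1994) unifies optimization, variational inequalities and noncooperative games. When the constraint set depends on the state, it becomes the quasiequilibrium problem. Hölder continuity of solutions was obtained by Yen (1995) for variational inequalities, with exponent 1/2 with respect to the constraint set. This exponent cannot be improved for Euclidean projections (see Attouch and Wets 1993). Equilibrium problems were treated by Bianchi and Pini (2003), Ait Mansour and Riahi (2005) and Anh and Khanh (2006, 2007).

Anh and Khanh (2008) carried this theory to multivalued quasiequilibrium problems in metric spaces. For a problem that is strongly monotone of order $\beta$ and $\delta$-Hölder in the test point, they obtain the exponent $\delta/\beta$ with respect to the constraint set. Two of their hypotheses lead to the questions studied here.

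- Uniqueness requires the constraint map to be Hölder in the state with exponent $\beta/\delta$. For the usual strongly monotone variational inequalities this exponent is 2, which makes the map constant on convex sets. For which spaces and problems does a small Lipschitz constant suffice instead?
- Solutions are assumed to exist. When do the hypotheses that give stability also give existence?

Known uniqueness results for quasivariational inequalities use a Lipschitz condition on projections (Noor and Oettli 1994; Nesterov and Scrimali 2011), translations of a fixed set (Wachsmuth 2019), or an order structure (Christof and Wachsmuth 2021). Existence proofs usually draw on a weak compactness property of the underlying space; see Kim et al. (2016) for Hilbert spaces and Després and Pischke (2026) for Hadamard spaces. In general metric spaces, Conger et al. (2026) solve equilibrium problems through compactness or through additional structure, such as antisymmetry. For minimization in Banach spaces, it is known that a closed bounded convex set carrying a bounded continuous uniformly convex function is weakly compact (see Grelier and Raja 2021 and references therein).

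The aim of this paper is to answer both questions in bounded complete metric spaces with the convex structure described below. Theorem 2.1 shows that uniqueness for all slowly moving convex constraints, or any Hölder exponent above 1/2, is possible only on R-trees. It assumes nothing about the problem except solvability on closed convex sets. Theorem 2.2 shows that, for quasiconvex and upper hemicontinuous bifunctions, existence is automatic when $\delta/\beta>1/3$. Its proof uses no linear functionals. It rests on solving an auxiliary quasiequilibrium problem with contractive constraints.

The remainder of this section contains the definitions and three preparatory propositions. The main results are proved in Sect. 2, followed by examples showing that they are sharp. Section 3 gives applications.

We write $B(x,r)$ for a closed ball, $H$ for the Hausdorff distance, and $t^-=\max\{-t,0\}$. Unless stated otherwise, $X$ is a nonempty bounded complete metric space with a map $W:X\times X\times[0,1]\to X$ satisfying

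(W1) $W(x,y,0)=x$, $W(x,y,1)=y$ and $d(W(x,y,s),W(x,y,t))=|s-t|\,d(x,y)$;

(W2) $d(W(x,y,t),W(x',y',t))\le(1-t)d(x,x')+t\,d(y,y')$.

Such a map is called a conical geodesic bicombing (Descombes and Lang 2015). The following consistency condition is assumed only where it is mentioned:

(W3) $W(W(x,y,s),W(x,y,t),r)=W(x,y,(1-r)s+rt)$ for all $r,s,t\in[0,1]$.

All three conditions hold in convex subsets of normed spaces and of Busemann spaces, in particular of Hadamard spaces. Conditions (W1) and (W2) can also be met in every hyperconvex space (Lang 2013).

**Definition 1.1** The segment $[x,y]$ is the image of $W(x,y,\cdot)$. A set is *convex* if it contains $[x,y]$ whenever it contains $x$ and $y$. A function is *convex* if its value at $W(x,y,t)$ is at most the corresponding convex combination of its values at $x$ and $y$. It is *quasiconvex* if its sublevel sets are convex. We denote by $\mathcal C$ the family of nonempty closed convex subsets of $X$, with the metric $H$.

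By (W2), the distance to a nonempty convex set is a convex function. In particular, balls are convex. Moreover,
$$H([x,y],[x',y'])\le\max\{d(x,x'),d(y,y')\}.\tag{1}$$

An *R-tree* is a geodesic space in which each side of every geodesic triangle lies in the union of the other two. We use two standard facts (see Bridson and Haefliger 1999). In an R-tree, every path from $x$ to $y$ contains $[x,y]$. If the tree is complete and $o$ is one of its points, then each $C\in\mathcal C$ has a unique point $p$ nearest to $o$, and $p\in[o,y]$ for all $y\in C$.

For $f:X\times X\to R$ and $C\in\mathcal C$, consider the problem

(EP) Find $\bar x\in C$ such that $f(\bar x,y)\ge0$ for all $y\in C$.

Its solution set has the following property, a set-valued form of the independence axiom of Nash (1950).

**Definition 1.2** A *solution rule* assigns to each $C\in\mathcal C$ a set $S(C)\subseteq C$ in such a way that
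$$S(C)\cap C'\subseteq S(C')\quad\text{whenever } C'\subseteq C.\tag{2}$$

Each of the four multivalued vector problems of Anh and Khanh (2008) also defines a solution rule. For a rule $S$ and a map $K:X\to\mathcal C$, the quasiequilibrium problem is

(QEP) Find $\bar x\in X$ such that $\bar x\in S(K(\bar x))$.

For (EP) we use the following assumptions, in which $n,h,\beta>0$, $0<\delta\le1$, and $x,y,y'$ range over $X$.

(A1) $|f(x,y)-f(x,y')|\le n\,d^\delta(y,y')$.

(A2) $h\,d^\beta(x,y)\le f(x,y)^-+f(y,x)^-$.

(A3) $f(x,x)=0$, and $f(x,\cdot)$ is quasiconvex.

(A4) $\limsup_{t\downarrow0}f(W(x,y,t),y)\le f(x,y)$.

*Remark 1.1* Assumptions (A1) and (A2) are the scalar forms of the hypotheses of Anh and Khanh (2008). Assumption (A2) follows from the strong monotonicity $f(x,y)+f(y,x)\le-h\,d^\beta(x,y)$. Assumptions (A3) and (A4) are customary in existence theory, even on compact sets.

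**Proposition 1.1** (cf. Anh and Khanh 2007) *Assume* (A1) *and* (A2). *If $x$ and $x'$ solve* (EP) *on $C$ and $C'$, respectively, then*
$$d(x,x')\le(2n/h)^{1/\beta}H(C,C')^{\delta/\beta}.\tag{3}$$

*Proof* For $y\in C$ we have $f(x,x')\ge-n\,d^\delta(y,x')$. Hence $f(x,x')^-\le nH(C,C')^\delta$. The same bound holds for $f(x',x)^-$, and (A2) applies. □

Let $\Sigma_k$ be the simplex of probability vectors $p=(p_0,\dots,p_k)$. Define barycenters recursively by $\mathrm{bar}(1;y_0)=y_0$ and
$$\mathrm{bar}(p;y_0,\dots,y_k)=W\big(\mathrm{bar}(p';y_0,\dots,y_{k-1}),\,y_k,\,p_k\big),\qquad p'=\frac{(p_0,\dots,p_{k-1})}{1-p_k},$$
with value $y_k$ if $p_k=1$. By induction, the barycenter is continuous in $p$ and lies in every convex set containing the $y_i$ with $p_i>0$. It also satisfies
$$d\big(\mathrm{bar}(p;y_0,\dots,y_k),\mathrm{bar}(p;y'_0,\dots,y'_k)\big)\le\sum_ip_i\,d(y_i,y_i').$$

**Proposition 1.2** *Let $T_0,\dots,T_k:X\to X$ be strict contractions, and let $O_0,\dots,O_k$ be an open cover of $X$. Then there is $x\in X$ which belongs to every convex set containing $\{T_ix: x\in O_i\}$.*

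*Proof* The maps $x\mapsto\mathrm{bar}(p;T_0x,\dots,T_kx)$ are contractions with a common constant less than 1. Their fixed points $x(p)$ therefore depend continuously on $p$. Let $\pi:X\to\Sigma_k$ be a continuous partition of unity with $\pi_i=0$ outside $O_i$. Brouwer's theorem gives $p=\pi(x(p))$, and $x(p)$ is the required point. □

The exponent 3 comes from the next proposition. Let $I=(-1,1)$, and let $G$ be the group of increasing $C^\infty$ diffeomorphisms of $I$ that equal the identity outside a compact subset. For bounded monotone functions $\Phi,\Psi$ on $I$ and $g\in G$, put
$$V(\Phi,\Psi)=\int_{-1}^0\Phi\,dt+\int_0^1\Psi\,dt,$$
$$\Delta(g)=V(\Phi\circ g^{-1},\Psi\circ g^{-1})-V(\Phi,\Psi),\qquad \nu(g)=\|\Phi\circ g^{-1}-\Phi\|_{L^\infty}=\nu(g^{-1}).$$

**Proposition 1.3** *Let $1\le q<3$ and $\kappa>0$, and let $\Phi$ be nondecreasing and nonconstant. Then there are $g\in G$ and $r>0$ such that*
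$$\nu(g)>r,\qquad \Delta(g)<\kappa r^q,\qquad\Delta(g^{-1})<\kappa r^q.\tag{4}$$

*Proof* Suppose not. Then
$$\max\{\Delta(g),\Delta(g^{-1})\}\ge\kappa\,\nu(g)^q\quad\text{whenever }\nu(g)>0.\tag{5}$$

*Step 1* We show that $\Phi$ is continuous. For $w\in C_c^\infty(I)$ and small $s>0$, let $g_s=\mathrm{id}+sw\in G$. By dominated convergence, $\Delta(g_s^{\pm1})\to0$ as $s\to0$. If $\Phi$ had a jump at a point where $w\ne0$, then $\nu(g_s)$ would be at least the size of that jump. This contradicts (5).

Consequently $\Phi$ is nonconstant on $J=(-1,0)$ or on $J=(0,1)$. Put $\sigma=-d\Phi$ in the first case and $\sigma=-d\Psi$ in the second. A change of variable and an integration by parts give
$$\Delta(g)=\int_J(g-\mathrm{id})\,d\sigma$$
whenever $g-\mathrm{id}$ has compact support in $J$. Let $\Omega$ be the support of $d\Phi$ in $J$. It is infinite, since $d\Phi$ has no atoms.

*Step 2* We show that $\sigma$ has a monotone density on an open interval meeting $\Omega$. Let
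$$Q(w)=\int ww'\,d\sigma,\qquad \mathcal H=\Big\{w\in C_c^\infty(J):\int w\,d\sigma=0\Big\}.$$
Since $g_s^{-1}=\mathrm{id}-sw+s^2ww'+O(s^3)$ uniformly, for $w\in\mathcal H$ we have
$$\Delta(g_s)=0,\qquad\Delta(g_s^{-1})=s^2Q(w)+O(s^3).$$
If $\nu(g_s)=0$, then $\Phi\circ g_s=\Phi$, so $\Phi$ is constant on each component of $\{w\neq0\}$. Thus, if $w$ does not vanish identically on $\Omega$, then $\nu(g_s)>0$, and (5) gives $Q(w)\ge0$.

Some $w_0\in\mathcal H$ does not vanish identically on $\Omega$: take a suitable combination of two disjointly supported bumps centered in $\Omega$. Replacing $w$ by $w+\varepsilon w_0$ and letting $\varepsilon\to0$, we obtain $Q\ge0$ on all of $\mathcal H$.

Take disjoint open intervals $J_1,J_2\subset J$ that meet $\Omega$. If $Q(w_i)<0$ for some $w_i\in C_c^\infty(J_i)$, $i=1,2$, then a nontrivial combination of $w_1$ and $w_2$ lies in $\mathcal H$ and has $Q<0$. So we may assume that $Q\ge0$ on $C_c^\infty(J_1)$.

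Given $0\le v\in C_c^\infty(J_1)$, take $w=\zeta\sqrt{v+\varepsilon}$, where $\zeta\in C_c^\infty(J_1)$ equals 1 on the support of $v$. Then $w^2=v+\varepsilon\zeta^2$, and letting $\varepsilon\to0$ gives $\int v'\,d\sigma\ge0$. Hence $d\sigma=\rho(t)\,dt$ on $J_1$, with $\rho$ nonincreasing and locally bounded.

*Step 3* Choose $[a,b]\subset J_1$ with $\Phi(b)>\Phi(a)$. Fix an integer $m$ and $w\in C_c^\infty(-m,m)$ such that
$$w(0)=1,\qquad |w|\le1,\qquad |w'|\le\tfrac12,\qquad \int w\,dt=0.$$
For large $k$, put $\tau=(b-a)/k$, $t_j=a+j\tau$ and
$$g_j(t)=t+\tau\,w\big((t-t_j)/\tau\big),\qquad j=0,\dots,k-1.$$
Since $g_j(t_j)=t_{j+1}$, we have $\nu(g_j)\ge\Phi(t_{j+1})-\Phi(t_j)$.

Both functions $g_j^{\pm1}-\mathrm{id}$ are supported in $I_j=[t_j-m\tau,t_j+m\tau]$ and bounded by $\tau$. Both have integral zero, because $\int(g^{-1}-\mathrm{id})\,dt=-\int(g-\mathrm{id})\,dt$. Therefore
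$$|\Delta(g_j^{\pm1})|\le2m\tau^2\operatorname{osc}_{I_j}\rho .$$
The intervals $I_j$ have bounded overlap and lie in a fixed compact subinterval of $J_1$. As $\rho$ is monotone, the sum of these oscillations is bounded independently of $k$. Jensen's inequality and (5) now yield
$$\kappa\,k^{1-q}\big(\Phi(b)-\Phi(a)\big)^q\le\kappa\sum_j\nu(g_j)^q=O(k^{-2}).$$
This is impossible for $q<3$. □

## 2 The main results

**Theorem 2.1** *Assume* (W3). *Let $S$ be a solution rule with $S(C)\ne\emptyset$ for all $C\in\mathcal C$. Then the following are equivalent.*

(a) *There is $l>0$ such that* (QEP) *has at most one solution for every $l$-Lipschitz map $K:X\to\mathcal C$.*

(b) *$S$ is single-valued, and there are $L>0$ and $\alpha>1/2$ such that $d(S(C),S(C'))\le L\,H(C,C')^\alpha$ for all $C,C'\in\mathcal C$.*

(c) *$X$ is an R-tree, and there is $o\in X$ such that $S(C)$ is the point of $C$ nearest to $o$, for every $C\in\mathcal C$.*

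(d) (QEP) *has exactly one solution for every $K:X\to\mathcal C$ with Lipschitz constant less than 1.*

*Proof* Clearly (d) implies (a). Steps 1 and 2 prove (a)⇒(b) and (c)⇒(d). Steps 3–6 prove (b)⇒(c): we show that (b) forbids loops of bounded curvature, and that every space other than a tree contains one.

*Step 1* Assume (a). Let $x_i\in S(C_i)$ for $i=0,1$, and put $e=H(C_0,C_1)$. The set
$$\hat C=\{y:d(y,C_0)\le e,\ d(y,C_1)\le e\}$$
is closed and convex, and contains $C_0\cup C_1$. Define
$$K_t=\begin{cases}\{y\in\hat C:d(y,C_0)\le t\},&0\le t\le e,\\ \{y\in\hat C:d(y,C_1)\le2e-t\},&e\le t\le2e.\end{cases}$$
These sets belong to $\mathcal C$, and $K_0=C_0$, $K_{2e}=C_1$. Moving along segments towards almost nearest points of $C_0$ or $C_1$ shows that $t\mapsto K_t$ is 1-Lipschitz. Hence
$$K(x)=K_{\min\{l\,d(x,x_0),\,2e\}}$$
is $l$-Lipschitz. If $l\,d(x_0,x_1)>2e$, then $x_0$ and $x_1$ are distinct solutions of (QEP). So $d(x_0,x_1)\le2e/l$, which gives (b) with $\alpha=1$.

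*Step 2* Assume (c). We check the known fact (Markin 2011) that $S$ is 1-Lipschitz. Let $p=S(C)$ and $p'=S(C')$ be distinct, with $d(o,p)\ge d(o,p')$. For $y\in C$ we have $p\in[o,y]\subseteq[o,p']\cup[p',y]$, and so $p\in[p',y]$. Thus
$$d(p,p')\le d(p',C)\le H(C,C').$$
Banach's contraction principle, applied to $S\circ K$, gives (d).

*Step 3* From now on assume (b), and put $o=S(X)$. We first show that
$$m\in[y,y']\quad\Longrightarrow\quad S([y,m])=m\ \text{ or }\ S([m,y'])=m.\tag{6}$$
Segments belong to $\mathcal C$ by (W3). Suppose, by symmetry, that $S([y,y'])\in[m,y']$. As $v$ moves from $m$ to $y'$, the point $S([y,v])$ moves continuously in $[y,y']$, starting in $[y,m]$ and ending in $[m,y']$. So it equals $m$ for some $v$, and (2) gives $S([y,m])=m$.

Now let $x_0,\dots,x_N$ be a chain with $x_0=x_N=o$, and put $m_i=W(x_{i-1},x_{i+1},\frac12)$. We claim that the conditions
$$d(x_{i-1},x_i)\ge\frac\tau2\quad(1\le i\le N),\qquad d(x_i,m_i)\le\xi\quad(0<i<N),\qquad \xi+L\xi^\alpha<\frac\tau4\tag{7}$$
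are incompatible.

Let $s_i=S([x_{i-1},x_i])$. By (6), (1) and (b), for each $0<i<N$ at least one of $s_i,s_{i+1}$ is at distance less than $\tau/4$ from $x_i$. By (2), $s_1=x_0$. If $d(s_i,x_{i-1})<\tau/4$, then $d(s_i,x_i)>\tau/4$, and hence $d(s_{i+1},x_i)<\tau/4$. By induction, $d(s_N,x_{N-1})<\tau/4$. But (2) also gives $s_N=x_N$, a contradiction.

*Step 4* Suppose that $X$ is not an R-tree. We construct loops at $o$ that are almost geodesic at a small scale.

There is a geodesic triangle with a point $v$ on one side at distance $r_0>0$ from the other two sides. Let $u$ be an endpoint of the first side, and put
$$\phi=\max\{r_0-d(\cdot,v),0\},\qquad\psi=d(\cdot,u).$$
As in Wenger (2008), consider the functional
$$A(\gamma)=\int\phi(\gamma)\,d\psi(\gamma)$$
on Lipschitz loops. Both $\phi$ and $\psi$ are 1-Lipschitz, and adding a constant to $\phi$ does not change $A$. Hence $|A(\gamma)|\le\frac12\operatorname{len}(\gamma)^2$.

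The suitably oriented triangle has $A=r_0^2$. Joining it to $o$ by a segment traversed in both directions gives a loop $\gamma_0$ based at $o$ with $A(\gamma_0)=r_0^2$. On loops based at $o$, define
$$E(\gamma)=\operatorname{len}(\gamma)+M\,|A(\gamma)-r_0^2|,\qquad M=2(\operatorname{len}(\gamma_0)+1)/r_0^2.$$
Put $c_1=1+18M$, and fix $\ell$ such that
$$0<\ell<\min\{1,r_0\},\qquad128(c_1+2)\,\ell^{1/2}<1.\tag{8}$$

Choose $\gamma$ with $E(\gamma)\le\inf E+\ell^2$, parametrized by arc length on $[0,\lambda]$. Then $A(\gamma)\ge r_0^2/2$, so $\lambda\ge r_0$. Replacing a subarc of length at most $3\ell$ by a segment changes $A$ by at most $18\ell^2$. The choice of $\gamma$ therefore implies
$$d(\gamma(s),\gamma(t))\ge t-s-c_1\ell^2\qquad\text{for }0\le t-s\le3\ell.\tag{9}$$

*Step 5* We smooth $\gamma$ to obtain a chain satisfying (7). For large $N$, put
$$\eta=\ell^{3/2},\qquad\tau=\lambda/N,\qquad\varepsilon=\tau^2/\eta^2\le\tfrac12,\qquad z_i=\gamma(i\tau).$$
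By (W2) and the contraction principle in $X^{N-1}$, there is a chain with $x_0=x_N=o$ and
$$x_i=W(m_i,z_i,\varepsilon),\qquad m_i=W(x_{i-1},x_{i+1},\tfrac12)\qquad(0<i<N).$$
Fix an index $a$. The numbers $u_i=d(x_i,z_a)$ satisfy $u_i\le\tau|i-a|$ for $i\in\{0,N\}$, and
$$u_i\le(1-\varepsilon)\frac{u_{i-1}+u_{i+1}}2+\varepsilon\tau|i-a|\qquad(0<i<N).$$
Start a simple random walk at $i$. Stop it with probability $\varepsilon$ before each step, and also on reaching $0$ or $N$. If $Y$ is its final position, iteration of the last inequality gives $u_i\le\tau\,\mathbb E|Y-a|$. Since $\mathbb EY=i$ and $\mathbb E(Y-i)^2\le1/\varepsilon$, we get
$$d(x_i,z_a)\le\big(\tau^2(i-a)^2+\eta^2\big)^{1/2}.\tag{10}$$
Taking $a=i$ yields
$$d(x_i,m_i)=\frac{\varepsilon}{1-\varepsilon}\,d(x_i,z_i)\le\xi:=\frac{2\tau^2}\eta.\tag{11}$$

If $\tau|i-a|\ge\ell/2$, then (10) gives $d(x_i,z_a)\le\tau|i-a|+\ell^2$. The same bound holds for $a\in\{0,N\}$, since then $\mathbb E|Y-a|=|i-a|$.

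Let $0\le\tau(j-i)\le\ell$. Choose an integer $k$ with $\ell/2\le k\tau\le\ell$, and put $a=\max\{i-k,0\}$ and $b=\min\{j+k,N\}$. Applying (9) to $z_a,z_b$ and using the triangle inequality, we obtain
$$d(x_i,x_j)\ge\tau(j-i)-(c_1+2)\ell^2.\tag{12}$$

Put $e_i=d(x_{i-1},x_i)$. By (11), $|e_{i+1}-e_i|\le4\tau^2/\eta$. Suppose that some $e_i<\tau/2$. Then $k'=\lfloor\eta/(16\tau)\rfloor$ consecutive steps have length at most $3\tau/4$. For large $N$, (12) gives
$$\eta/32\le k'\tau\le4(c_1+2)\ell^2,$$
contrary to (8). Hence $e_i\ge\tau/2$ for all $i$.

Finally, $\eta$ is fixed and $\alpha>1/2$, so $\xi+L\xi^\alpha=o(\tau)$ as $N\to\infty$. Thus (7) holds for large $N$. This contradicts Step 3, and $X$ is an R-tree.

*Step 6* Let $p$ be the point of $C\in\mathcal C$ nearest to $o$. As $v$ moves along $[p,o]$, the point $S(C\cup[p,v])$ traces a path from $S(C)$ to $o$. This path passes through $p$, so (2) gives $S(C)=p$. □

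*Remark 2.1* Property (2) is essential. In Euclidean space the Steiner point is a Lipschitz selection from compact convex sets (see Przesławski and Yost 1989), but it does not satisfy (2). Note also that (a) concerns all convex-valued constraint maps. Special families, such as translates of one set, can have unique solutions in other spaces.

We now turn to the solvability assumption.

**Theorem 2.2** *Let $X$ satisfy* (W1) *and* (W2), *and let $f$ satisfy* (A1)–(A3) *with $\beta<3\delta$. Then:*

(i) *every subfamily of $\mathcal C$ with the finite intersection property has a common point;*

(ii) *if* (A4) *also holds, then* (EP) *has exactly one solution on every $C\in\mathcal C$, and the solutions satisfy* (3).

*Proof* After rescaling the metric, we may assume that $\operatorname{diam}X\le1$. Increasing $\beta$ if necessary, we may also assume that $q=\beta/\delta\in[1,3)$. In Steps 1–4 we suppose that (i) fails and derive a contradiction.

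*Step 1* By Zorn's lemma, there is a family $\mathcal F\subseteq\mathcal C$ that is maximal with the finite intersection property and has empty intersection. It is closed under finite intersections, and it contains every member of $\mathcal C$ that meets all its members. We claim that there is $\theta>0$ such that
$$\forall x\in X\ \ \exists C\in\mathcal F:\quad d(x,C)\ge\theta.\tag{13}$$
Otherwise there are points $x_k$ with $d(x_k,C)<1/k$ for all $C\in\mathcal F$. The balls $B(x_k,1/k)$ then belong to $\mathcal F$, so they meet pairwise. Hence $(x_k)$ is a Cauchy sequence. Its limit lies in every $C\in\mathcal F$, which is impossible.

Fix an ultrafilter $\mathcal U$ on $X$ containing $\mathcal F$.

*Step 2* We construct a space $Z$ on which $G$ acts by isometries.

Regard the elements of $I$ as variables. Call each variable a *term*. If $x,y$ are terms and $s\in[0,1]$, call the formal expression $W(x,y,s)$ a term as well.

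Suppose that the variables of $x$ and $y$ are among $t_1<\dots<t_k$. For $u\in X^k$, let $x(u),y(u)\in X$ be obtained by substituting $u_j$ for $t_j$. Define
$$d(x,y)=\lim_{u_1,\mathcal U}\cdots\lim_{u_k,\mathcal U}d(x(u),y(u)),\qquad f(x,y)=\lim_{u_1,\mathcal U}\cdots\lim_{u_k,\mathcal U}f(x(u),y(u)).$$
These limits exist because $d\le1$ and $|f|\le n$. Adding unused variables does not change them. Thus $d$ is a pseudometric on terms, and (W1), (W2) and (A1)–(A3) pass to terms, with equality of points understood as zero distance.

An element $g\in G$ acts on terms by replacing each variable $t$ by $g(t)$. This preserves the order of the variables. The action therefore preserves $d$ and $f$, and it commutes with $W$.

Let $Z$ be the completion of the metric quotient of the space of terms. Both $W$ and the action extend to $Z$, and (W1) and (W2) hold there. For $x,y\in Z$, put
$$\bar f(x,y)=\lim_{\rho\downarrow0}\ \sup\{f(x',y'):x',y'\text{ terms},\ d(x',x)<\rho,\ d(y',y)<\rho\}.$$
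This function is $G$-invariant and upper semicontinuous on $Z\times Z$. By (A1), it equals $\lim f(x_j,y_j)$ for a suitable sequence of terms $x_j\to x$ and for *every* sequence of terms $y_j\to y$. It follows that $\bar f$ satisfies (A1) and (A3).

It also satisfies (A2). To see this, choose $x_j\to x$ realizing $\bar f(x,y)$ and $y_j\to y$ realizing $\bar f(y,x)$, and apply (A2) to $(x_j,y_j)$. Since $\bar f(gx,x)=\bar f(x,g^{-1}x)$, we obtain
$$\min\{\bar f(x,gx),\bar f(x,g^{-1}x)\}\le-\frac h2\,d^\beta(x,gx).\tag{14}$$

*Step 3* We attach two monotone functions to each point of $Z$.

For $t\in I$, let $Z_{>t}$ and $Z_{<t}$ be the convex subsets of $Z$ represented by terms whose variables are all greater than $t$, respectively all less than $t$. These sets are at distance at least $\theta$. Indeed, take $x\in Z_{<t}$ and $y\in Z_{>t}$, and fix the values of the variables of $x$. Choose $C$ from (13) for the point $x(u)$. Whenever the variables of $y$ take values in $C$, we have $y(u)\in C$. As $C\in\mathcal U$, the inner limits defining $d(x,y)$ are at least $\theta$.

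For $x\in Z$, set
$$\Phi_x(t)=d(x,Z_{>t}),\qquad\Psi_x(t)=d(x,Z_{<t}),\qquad V(x)=V(\Phi_x,\Psi_x).$$
Then $\Phi_x$ is nondecreasing, $\Psi_x$ is nonincreasing, and $\Phi_x+\Psi_x\ge\theta$. Moreover,
$$\Phi_{gx}=\Phi_x\circ g^{-1},\qquad\Psi_{gx}=\Psi_x\circ g^{-1},\qquad\|\Phi_x-\Phi_y\|_{L^\infty}\le d(x,y).\tag{15}$$
The function $V$ is continuous and convex on $Z$. It vanishes at the point $z$ represented by the variable $0$.

Put $c=\min\{1,(h/2n)^{1/\delta}\}$ and $\kappa=c\theta/2$. Let $\mathcal P$ be the set of pairs $(\Phi,\Psi)$ of functions from $I$ to $[0,1]$ such that $\Phi$ is nondecreasing, $\Psi$ is nonincreasing, and
$$\Phi+\Psi\ge\theta,\qquad V(\Phi,\Psi)\le\theta/2.$$
By Helly's selection theorem, $\mathcal P$ is compact in $L^1\times L^1$. For each of its pairs $\Phi$ is nonconstant, since otherwise $V(\Phi,\Psi)\ge\theta$.

For fixed $(g,r)$, the conditions (4) define an open subset of $\mathcal P$. This is because $\Delta(g^{\pm1})$ is continuous, and $\nu(g)$ is lower semicontinuous, under $L^1$ convergence. By Proposition 1.3 and compactness, there are pairs $(g_i,r_i)$, $i=1,\dots,k$, with $0<r_i<1$, such that each element of $\mathcal P$ satisfies (4) for one of them. We enlarge this list so that it contains $(g^{-1},r)$ whenever it contains $(g,r)$.

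*Step 4* Put $\varepsilon_i=c\,r_i^q$, and define strict contractions of $Z$ by
$$T_0x=z,\qquad T_ix=W(g_ix,z,\varepsilon_i)\quad(1\le i\le k).$$
Define open sets by $O_0=\{x:V(x)>\theta/2\}$ and
$$O_i=\Big\{x:\ \bar f(x,g_ix)<-\frac h2\,r_i^\beta,\quad V(g_ix)<V(x)+\frac{\varepsilon_i\theta}2\Big\}\quad(1\le i\le k).$$

These sets cover $Z$. Indeed, if $x\notin O_0$, then $(\Phi_x,\Psi_x)\in\mathcal P$. By (4) and (15), some listed pair $(g,r)$ satisfies
$$d(x,gx)>r,\qquad V(g^{\pm1}x)<V(x)+\kappa r^q.$$
By (14), $x$ lies in the set $O_i$ corresponding to $(g,r)$ or to $(g^{-1},r)$.

Let $x\in O_i$ with $i\ge1$. Since $d(T_ix,g_ix)\le\varepsilon_i$, assumption (A1) gives
$$\bar f(x,T_ix)<-\frac h2\,r_i^\beta+n\,\varepsilon_i^\delta\le0.\tag{16}$$
The convexity of $V$ gives
$$V(T_ix)\le(1-\varepsilon_i)V(x)+\varepsilon_i\theta/2.\tag{17}$$

Now take the point $x\in Z$ supplied by Proposition 1.2, and consider the points $T_ix$ with $x\in O_i$. If $x\in O_0$, then by (17) and $V(z)=0$ they all lie in the convex set $\{y:V(y)<V(x)\}$. If $x\notin O_0$, then by (16) they all lie in the convex set $\{y:\bar f(x,y)<0\}$. Neither set contains $x$. This contradiction proves (i).

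*Step 5* We prove (ii). For $y\in C$, consider the closed set
$$M(y)=\{x\in C:f(y,x)\le-h\,d^\beta(x,y)\}.$$
Let $y_0,\dots,y_k\in C$ and $x=\mathrm{bar}(p;y_0,\dots,y_k)$. By (A3), $f(x,y_i)\ge0$ for some $i$ with $p_i>0$. Then $x\in M(y_i)$ by (A2). The Knaster–Kuratowski–Mazurkiewicz lemma on $\Sigma_k$ shows that $\bigcap_iM(y_i)\ne\emptyset$. Hence some ultrafilter $\mathcal V$ on $X$ contains all the sets $M(y)$.

By (i), the closed convex sets belonging to $\mathcal V$ have a common point $\bar x$, and $\bar x\in C$. Let $y\in C\setminus\{\bar x\}$ and $0<r<d(y,\bar x)$. The ball $B(y,r)$ does not belong to $\mathcal V$, so $M(y)\setminus B(y,r)\in\mathcal V$. The latter set is contained in the closed convex set $\{x:f(y,x)\le-hr^\beta\}$. Therefore
$$f(y,\bar x)<0\qquad\text{for all }y\in C\setminus\{\bar x\}.$$

Apply this to $y_t=W(\bar x,y,t)$ with $0<t<1$. By (A3),
$$0=f(y_t,y_t)\le\max\{f(y_t,\bar x),f(y_t,y)\},$$
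so $f(y_t,y)\ge0$. By (A4), $f(\bar x,y)\ge0$. Thus $\bar x$ solves (EP). Uniqueness and (3) follow from Proposition 1.1. □

*Remark 2.2* If $f(x,\cdot)$ is convex, then $\beta<3$ suffices, whatever $\delta$ is. In this case $\bar f(x,\cdot)$ is convex too. Assume $\beta\ge1$, and take $q=\beta$ and $c=\min\{1/2,h/(4n)\}$. Then $\bar f(x,T_ix)<0$ on $O_i$, because $\bar f(x,T_ix)\le(1-\varepsilon_i)\bar f(x,g_ix)+n\varepsilon_i$. The rest of the proof is unchanged.

*Remark 2.3* Steps 1–3 adapt to metric spaces the separated sequences of James (1964) and the spreading models of Brunel and Sucheston (1974). Smoothing by iterated barycenters is related to the methods of Mendel and Naor (2013). In Banach spaces, a different inequality, nontrivial Markov type, was recently shown to force superreflexivity (OpenAI 2026). That result is not used here.

The following examples show that the exponents are sharp and that (W2) cannot be omitted.

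*Example 2.1* On a bounded complete R-tree with root $o$, the function
$$f(x,y)=-\tfrac12\big(d(x,o)+d(x,y)-d(y,o)\big)$$
satisfies (A1)–(A4) with $\beta=\delta=1$. On the Euclidean unit disc, $f(x,y)=\langle x,y-x\rangle$ satisfies them with $\beta=2$ and $\delta=1$. By (3), the condition $\alpha>1/2$ in Theorem 2.1 cannot be relaxed to $\alpha\ge1/2$.

*Example 2.2* Let $X\subset C[0,1]$ consist of the nondecreasing functions with $x(0)=0$ and $x(1)=1$, with the supremum metric and straight segments. Put
$$f(x,y)=\int_0^1(y-x)\,d(x^2)=\frac13-\int_0^1x^2\,dy.$$
This function is affine and 1-Lipschitz in $y$, and 2-Lipschitz in $x$. Integration by parts gives the two-sample identity of Lehmann (1951),
$$f(x,y)+f(y,x)=-\frac12\int_0^1(x-y)^2\,d(x+y).$$
Since $d(x+y)\ge|d(x-y)|$ and $x-y$ vanishes at both endpoints, the right-hand side is at most $-\frac13\|x-y\|^3$. Thus (A1)–(A4) hold with $\delta=1$ and $\beta=3$. However, $x^2\in X$ and $f(x,x^2)=-1/6$ for every $x\in X$, so (EP) has no solution on $X$.

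For any $\delta\in(0,1]$, the function $-(f^-)^\delta$ gives a counterexample with $\beta=3\delta$.

*Example 2.3* Let $X=\{x\in c_0:0\le x_k\le1\}$, with the metric
$$d(x,y)=\|(x-y)^+\|_\infty+\|(y-x)^+\|_\infty.$$
Let $W(x,y,\cdot)$ run at constant speed along the broken line from $x$ through $x\vee y$ to $y$. Then (W1) and (W3) hold.

Every point of $[y,y']$ dominates $y$ or $y'$. Hence $f(x,y)=-\|(y-x)^+\|_\infty$ satisfies (A1)–(A4) with $\beta=\delta=1$. A solution on $X$ would be a largest element of $X$, and there is none. So Theorem 2.2 fails without (W2).

Under the same construction on $[0,1]^2$, every nonempty closed convex set has a largest element. Then (b) of Theorem 2.1 holds with $\alpha=1$, although the square is not a tree. So that theorem also needs (W2).

*Remark 2.4* Two questions are not settled here. One is whether (W3) can be removed from Theorem 2.1. The other is whether (W2) is needed for existence when $f(x,\cdot)$ is convex and $\beta=2$.

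## 3 Applications

### 3.1 Multivalued vector equilibrium problems

Let $Y$ be a normed space and $D\ne Y$ a convex cone with nonempty interior, and put $\varphi=Y\setminus(-\operatorname{int}D)$. Let $\Lambda$ and $M$ be metric spaces and $K:\Lambda\to\mathcal C$. Let $F:X\times X\times M\to2^Y$ have nonempty compact values. Consider the problems

(E$_1$) Find $\bar x\in K(\lambda)$ such that $F(\bar x,y,\mu)\cap\varphi\ne\emptyset$ for all $y\in K(\lambda)$;

(E$_2$) Find $\bar x\in K(\lambda)$ such that $F(\bar x,y,\mu)\subseteq\varphi$ for all $y\in K(\lambda)$.

Put
$$f_1(x,y,\mu)=-\min_{v\in F(x,y,\mu)}d(v,\varphi),\qquad f_2(x,y,\mu)=-\max_{v\in F(x,y,\mu)}d(v,\varphi).$$
Assumption (A2) for $f_j$ is condition $(\mathrm{A2}_{\mathrm r_j\varphi_2})$ of Anh and Khanh (2008), imposed on $X$ and without their auxiliary multifunction $a$.

**Corollary 3.1** *Fix $j\in\{1,2\}$. Assume that*

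(i) *$F(x,x,\mu)=\{0\}$, $F(\cdot,y,\mu)$ is Hausdorff continuous, and*
$$H(F(x,y,\mu),F(x,y',\mu'))\le n\,d^\delta(y,y')+n'd^{\delta'}(\mu,\mu');$$

(ii) *with $F_t=F(x,W(y,y',t),\mu)$, we have $F_t\subseteq(1-t)F_0+tF_1-D$ if $j=1$, and $(1-t)F_0+tF_1\subseteq F_t+D$ if $j=2$;*

(iii) *$f_j(\cdot,\cdot,\mu)$ satisfies* (A2) *with constants independent of $\mu$, and $\beta<3\delta$;*

(iv) *$H(K(\lambda),K(\lambda'))\le l\,d^\alpha(\lambda,\lambda')$.*

*Then* (E$_j$) *has exactly one solution $x(\lambda,\mu)$ for every $(\lambda,\mu)$, and*
$$d(x(\lambda,\mu),x(\lambda',\mu'))\le\Big(\frac{2nl^\delta}h\Big)^{1/\beta}d^{\alpha\delta/\beta}(\lambda,\lambda')+\Big(\frac{n'}h\Big)^{1/\beta}d^{\delta'/\beta}(\mu,\mu').$$

*Proof* Since $\varphi$ is closed and $F$ has compact values, (E$_j$) is (EP) for $f_j$. For $r>0$, the set $P_r=\{v:d(v,\varphi)\ge r\}$ is convex and satisfies $P_r-D\subseteq P_r$. The inequality $f_1\le-r$ means $F\subseteq P_r$, while $f_2\le-r$ means $F\cap P_r\ne\emptyset$. Hence (ii) gives quasiconvexity. The other assumptions of Theorem 2.2 follow from (i) and (iii).

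The first term of the estimate comes from (3). If $x$ and $x'$ are solutions on the same set for $\mu$ and $\mu'$, then
$$h\,d^\beta(x,x')\le f_j(x',x,\mu)^-\le n'd^{\delta'}(\mu,\mu').$$
This gives the second term. □

### 3.2 Quasiequilibrium problems and quasivariational inequalities

**Corollary 3.2** *Let $f$ satisfy* (A1)–(A4) *with $\beta<3\delta$, and let $S$ be the solution rule of* (EP).

(i) *If $K:X\to\mathcal C$ is continuous and its range is totally bounded for $H$, then* (QEP) *has a solution.*

(ii) *If* (W3) *holds and $X$ is not an R-tree, then $\beta\ge2\delta$. Moreover, for every $l>0$ there is an $l$-Lipschitz map $K:X\to\mathcal C$ for which* (QEP) *has at least two solutions.*

(iii) *If* (W3) *holds and $K:X\to\mathcal C$ is Hölder with exponent $\beta/\delta$, then either $K$ is constant or $X$ is an R-tree.*

*Proof* (i) By Theorem 2.2, $T=S\circ K$ is continuous and has a totally bounded range. Choose $y_0,\dots,y_k$ such that the sets $O_i=\{x:d(Tx,y_i)<\varepsilon\}$ cover $X$. Since balls are convex, Proposition 1.2 with $T_i\equiv y_i$ gives a point $x_\varepsilon$ with $d(x_\varepsilon,Tx_\varepsilon)\le\varepsilon$. Along a suitable sequence $\varepsilon\to0$, these points converge to a fixed point of $T$.

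(ii) Combine Theorems 2.1 and 2.2 with (3).

(iii) If $X$ is not an R-tree, then $\beta/\delta\ge2$ by (ii). Subdividing segments shows that a map with Hölder exponent greater than 1 is constant. □

*Remark 3.1* Part (i) applies when the constraint depends continuously on finitely many continuous aggregates of the state, ranging over a compact set. Elastic traffic demands have this form. Neither $X$ nor the sets $K(x)$ need be compact.

Part (iii) describes the scope of the condition $\alpha_1\delta_2=\beta$ in Theorem 2.1 of Anh and Khanh (2008) under our convexity assumptions. Their theorem also allows nonconvex sets, about which nothing is asserted here.

*Remark 3.2* Let $X$ be a closed bounded convex subset of a Banach space, not contained in a line. Let $a$ be any bounded, hemicontinuous, strongly monotone operator on $X$. Part (ii) applies to $f(x,y)=\langle a(x),y-x\rangle$. Thus, for every such operator, uniqueness for the quasivariational inequality fails for some constraint maps with arbitrarily small Hausdorff–Lipschitz constants.

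### 3.3 Games with metric strategy spaces

Let $X_1,\dots,X_k$ be nonempty bounded complete metric spaces satisfying (W1) and (W2). Their product $X$, with the sum metric and coordinatewise segments, satisfies the same conditions. Given cost functions $c_i:X\to R$, put
$$f(x,y)=\sum_{i=1}^k\big(c_i(y_i,x_{-i})-c_i(x)\big).$$

**Corollary 3.3** *Suppose that each $c_i$ is Lipschitz on $X$ and convex in its $i$th variable. If $f$ satisfies* (A2) *with $\beta<3$, then the game has exactly one Nash equilibrium.*

*Proof* The Nash equilibria are the solutions of (EP) on $X$. Assumptions (A1), (A3) and (A4) hold with $\delta=1$, so Theorem 2.2 applies. □
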